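\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rX}{\mathrm{X}}
\newcommand{\rZ}{\mathrm{Z}}
\newcommand{\CNOT}{\mathrm{CNOT}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Fault-tolerant quantum computation on a line\\ with $(1+\eps)n+O(\log T)$ qubits}
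\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fawzi, M\"uller-Hermes and Shayeghi showed that protecting a computation of width $n$ and length $T$ from i.i.d.\ non-unitary qubit noise $\cN$ takes at least $\max\{\rQ(\cN)^{-1}n,\alpha_\cN\log T\}$ qubits, where $\rQ$ is the quantum capacity. Their bound allows gates on all the qubits at once, and noiseless, instantaneous classical control. Keeping the assumption on classical control, we show that the bound is attained, up to the constant in front of the logarithm, by qubits on a line.

For every $\eps>0$ and local stochastic noise below a threshold depending on $\eps$, noisy nearest-neighbour operations on $(1+\eps)n+O(\log(T/\delta))$ qubits simulate any nearest-neighbour circuit with accuracy $\delta$. The slowdown is polylogarithmic and the classical processing is polynomial in $nT/\delta$. For every qubit channel with $\rQ(\cN)>0$, we reach $(\rQ(\cN)^{-1}+\eps)n+O(\log(T/\delta))$ qubits, using perfect operations on a bounded number of consecutive qubits between the noise layers. In particular, a line supports exponentially long computations at constant overhead. The best previous constant-overhead guarantee on a line used $20n$ qubits and reached length $\exp\exp(\Theta(\log^{1/3}n))$. The main ingredient is a family of one-dimensional stabilizer circuits with rate close to one and fault distance linear in the number of qubits.
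\end{abstract}

\section{Introduction}

How many noisy qubits does a reliable computation need? The threshold theorem \cite{AB,Kitaev,KLZ,AGP} multiplies the width $n$ of a circuit by a polylogarithm of its size. Gottesman \cite{Got14} and Fawzi, Grospellier and Leverrier \cite{FGL} replaced this factor by a constant, provided the length $T$ is not too large compared to $n$. Some such proviso is unavoidable. Fawzi, M\"uller-Hermes and Shayeghi \cite{FMS} proved that, against i.i.d.\ noise given by a non-unitary qubit channel $\cN$, a fault tolerance scheme with accuracy at most $1/128$ needs
\begin{equation}\label{eq:lower}
 \max\{\rQ(\cN)^{-1}n,\ \alpha_\cN\log T\}
\end{equation}
qubits. Here $\alpha_\cN>0$, and the first term is to be read as a statement about asymptotic rates.

The model behind \eqref{eq:lower} is generous: an arbitrary channel may act on all the qubits between two layers of noise. One would expect a device with local interactions to need much more space, and the known results support this expectation. The schemes that achieve width $O(n+\log T)$ with noisy gates rely on good quantum LDPC codes and on long-range connections \cite{BHKT,GJ}. On a line, a stabilizer code with local checks has bounded distance \cite{BT}. Gidney and Bergamaschi \cite{GB} showed that deep circuits nevertheless allow a constant rate on a line, but their bound on the logical error rate of $m$ qubits is $\exp(-\exp(\Omega(\log^{1/3}m)))$, whereas \eqref{eq:lower} leaves room for $\exp(-\Omega(m))$.

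This paper closes the gap. With the classical control allowed in \cite{FMS}, a line of qubits achieves the error rate $\exp(-\Omega(m))$ at a coding rate close to the best possible one, and it does so for universal computation.

\subsection{Our model}

A \emph{line circuit} acts on qubits arranged in a row. Each layer consists of disjoint operations, chosen among idling, the gates $\rH$, $\rS$ and $\rR=e^{-i\pi\rZ/8}$, a $\CNOT$ on neighbouring qubits, and a non-destructive $\rZ$-measurement $\rM$. A classical \emph{controller} chooses each layer as a function of the earlier outcomes, and it may put a Pauli gate in front of any operation. As in \cite{FMS}, the controller is noiseless and its work does not count towards the length. The width is the total number of qubits, ancillas included. We also write $C$ for the channel that maps the input of a circuit $C$ to its output qubits and its outcomes.

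We consider two kinds of noise. In \emph{local stochastic noise} of strength $p$, a random set $F$ of pairs (qubit, time step) is drawn in advance, with
\begin{equation}\label{eq:local}
 \Pr[A\subseteq F]\le p^{|A|}\qquad\text{for every set }A.
\end{equation}
Every operation that meets $F$ is replaced by an arbitrary operation on the same qubits and a common environment. A faulty measurement may report any outcome. In the \emph{$\mathrm{i.i.d.}_\cN$ model} of \cite{FMS}, the channel $\cN$ acts on every qubit before each layer, and the layers themselves are perfect. In this model we allow arbitrary instruments on disjoint intervals of at most $k$ qubits, for a constant $k$.

Following \cite{FMS}, we say that $C'$ \emph{simulates} $C$ with accuracy $\delta$ if
\[
 \|\cD\circ\widetilde{C'}\circ\cE-C\|_\diamond\le\delta ,
\]
where $\widetilde{C'}$ is the noisy implementation of $C'$. The ideal encoding and decoding maps $\cE,\cD$ have access to the classical register of the controller. They depend on the parameters of the scheme but not on the gates of $C$.

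\subsection{Discussion of our main results and proof techniques}

\head{Linear fault distance in one dimension.}
A \emph{detector} of a stabilizer circuit is a parity of outcomes that vanishes in the absence of faults. The \emph{fault distance} is the least number of locations at which Pauli faults and outcome flips can change the encoded state, while flipping no detector and leaving no final syndrome.

\begin{restatable}{theorem}{thmdistance}\label{thm:distance}
For every $\eps\in(0,1/2]$ there is $\gamma>0$ such that, for every sufficiently large power of two $b$, there is a stabilizer code with $b$ physical and at least $(1-\eps)b$ logical qubits with the following property. The identity, the logical gates $\rH$ and $\rS$, and the $\CNOT$ on neighbouring logical qubits are implemented by line circuits of length $b^{O(1)}$, which act on one block or two neighbouring blocks and use no further qubits. Every circuit composed of these has fault distance at least $\gamma b$.
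\end{restatable}

\head{Fault tolerance with optimal width.}
Our main result is the corresponding threshold theorem.

\begin{restatable}{theorem}{thmthreshold}\label{thm:threshold}
For every $\eps>0$ there are $p_0>0$ and $c$ such that the following holds. Let $C$ be a line circuit of width $n$ and length $T$, and let $\delta\in(0,1/2]$. Then there is a line circuit of width at most
\[
 (1+\eps)\,n+c\log(T/\delta)
\]
and length at most $T\,(c\log(nT/\delta))^c$ that simulates $C$ with accuracy $\delta$ under any local stochastic noise of strength at most $p_0$. Its noiseless controller runs in total time $(nT/\delta)^c$, in addition to running the controller of $C$. If $C$ starts from $\ket{0^n}$ and only its outcomes are required, then no ideal encoding or decoding is needed.
\end{restatable}

In the noise model of \cite{FMS} we can treat every channel for which \eqref{eq:lower} is finite.

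\begin{restatable}{theorem}{thmcapacity}\label{thm:capacity}
For every qubit channel $\cN$ with $\rQ(\cN)>0$ and every $\eps>0$ there are $k$ and $c$ such that the following holds. For $\delta\in(0,1/2]$, every line circuit of width $n$ and length $T$ is simulated with accuracy $\delta$ in the $\mathrm{i.i.d.}_\cN$ model by a circuit of width at most
\[
 (\rQ(\cN)^{-1}+\eps)\,n+c\log(T/\delta),
\]
whose operations act on at most $k$ consecutive qubits. Its length and its classical running time are bounded as in Theorem~\ref{thm:threshold}.
\end{restatable}

Together with \eqref{eq:lower}, this determines the space needed for fault tolerance against a non-unitary channel of positive capacity, at any fixed small accuracy. It is $\Theta(n+\log T)$, the best coefficient of $n$ is $\rQ(\cN)^{-1}$, and neither fact changes when global operations are replaced by bounded operations on a line. Constant overhead is possible up to $T=2^{\Theta(n)}$ and, by \eqref{eq:lower}, no further. The width bounds extend to all circuits of one- and two-qubit gates. Indeed, routing and gate synthesis multiply $T$ by a polynomial in $n$ and $\log(T/\delta)$, and the resulting term $O(\log n)$ is absorbed by $\eps n$.

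We do not determine the constant in front of $\log T$, and we make no attempt to optimize $p_0$ or $c$. The codes are sampled at random, once for each block size, and are given to the controller. Whether the same width can be achieved on a line without noiseless classical control remains open.

\head{Proof techniques.}
We concatenate codes whose redundancies are summable, an idea of Yamasaki and Koashi \cite{YK} that is also used in \cite{GB}. The usual analysis of concatenation regards a failed block as arbitrarily wrong. The relative distances of the levels then multiply, and their product tends to zero.

We avoid this loss by counting the errors that the lower levels let through, without decoding those levels. A pattern of $t$ physical Pauli faults gets weight $z^t$, for a small constant $z$. We track the total weight $\zeta$ of the patterns that cause an undetected logical error in one operation. A random code with $r$ checks misses a fixed error with probability about $2^{-r}$, however many qubits the error touches. So, as soon as $\zeta$ is below the inverse volume of a gadget of the next level, that level has total weight about $2^{-r}$, \emph{whatever the distance of the level below}. The lower levels can therefore use very few checks. Only the top level uses a linear number, and it alone sets the distance.

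The obstacle is that errors are not fixed. They spread through circuits that depend on the code. We deal with this in two ways. Each check is measured by a circuit that depends on that check only, so an error made of $t$ faults depends on at most $t$ checks. Each logical Clifford gate, including a gate between blocks, is factored into two uniformly random Clifford unitaries, each of which is independent of the code.

Several ingredients are standard. These are repeated syndrome measurement \cite{Shor}, extended gadgets \cite{AGP}, the view of a circuit as a code \cite{BFHS,DP}, the counting of undetectable clusters \cite{DKLP,KP,Got14}, and the Gilbert--Varshamov argument. The benefit of keeping soft information in concatenated codes is well known \cite{Forney,Poulin}. Weight enumerators of bad sets of locations are used for fault tolerance in \cite{NP}. Our enumerators also record the Pauli operators, which is what makes random coding applicable.

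\subsection{Related work on space overhead and locality}

The closest result is that of Gidney and Bergamaschi \cite{GB}, who also use a line, local stochastic noise and noiseless instantaneous control. They simulate a circuit on $20n$ qubits when $\delta\ge T\exp(-\exp(O(\log^{1/3}n)))$, with slowdown $\exp(O(\log^3\log(nT/\delta)))$. Theorem~\ref{thm:threshold} improves the rate, the range of $T/\delta$ and the slowdown. Their classical processing is lighter than ours, as it takes quasi-polylogarithmic time per step. Earlier local schemes in one dimension \cite{AB,Got00}, and the hierarchical memories in two dimensions \cite{PKP}, have polylogarithmic overhead. Baspin, Fawzi and Shayeghi \cite{BFS} rule out constant overhead for local error correction of bounded depth. Our error correction has growing depth, so there is no conflict.

Without locality, width $O(n+\log(T/\delta))$ is known. Bharti, Haug and Tanggara \cite{BHT} proved that it is optimal for memories under erasures with ideal recovery, and they asked about the effect of locality. With Khu \cite{BHKT}, they achieved it for memories with noisy long-range gates. Gay and Granha Jeronimo \cite{GJ} obtain universal computation on $(1+\eps)n$ qubits against a constant fraction of adversarial faults per step. This implies exponentially long computations under weak stochastic noise, on an interaction graph that is not required to be geometrically local. Long-range gates also allow a logarithmic slowdown at constant space \cite{HL}. In another direction, the two-dimensional constructions of \cite{DST,PHP} dispense with noiseless classical processing, and are incomparable to ours.

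\section{Preliminaries}

Logarithms are to base two. Pauli operators are taken modulo phases, except when they are measured, and Clifford unitaries are taken modulo phases. We write $\rZ_i$ for $\rZ$ on qubit $i$.

\head{Circuits on sites.}
A \emph{$K$-circuit} is a non-adaptive circuit on a line of \emph{sites}, each of which is a row of $K$ qubits. Each layer partitions the sites into singletons and neighbouring pairs. A singleton idles, or undergoes one gate $\rH$, $\rS$ or nearest-neighbour $\CNOT$, or undergoes $\rM$ or $\rR$ on its first qubit. A pair undergoes a $\CNOT$, in either direction, on the two qubits at its common boundary. There are $4K+3\le 7K$ \emph{types} of operations. A $1$-circuit is a line circuit, and we call it \emph{physical}. A \emph{location} is an occurrence of an operation. Two locations are \emph{adjacent} if they lie in consecutive layers and share a site.

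\head{Faults and patterns.}
A \emph{fault} at a location is a pair $f=(P,s)$. The Pauli operator $P$ acts on the sites of the location, after the operation. The bit $s$ is zero for Clifford operations. For $\rM$, the value $s=1$ flips the reported outcome, and for $\rR$ it replaces $\rR$ by $\rR^\dagger$. The faults at a location form a vector space over $\mathbb F_2$. The following subspaces consist of the \emph{benign} faults:
\[
 \{0\}\ \text{ for Clifford operations},\qquad \{0,(\rZ_1,0)\}\ \text{ for }\rM,\qquad \{(\rZ_1^a,s):a,s\in\{0,1\}\}\ \text{ for }\rR .
\]

A \emph{pattern} $v$ is a set of locations, called \emph{marks}, each carrying a fault. Its size $|v|$ is the number of marks, and a \emph{subpattern} is obtained by deleting marks. A set of marks is \emph{isolated} in $v$ if none of them is adjacent to any other mark of $v$ outside the set. In general a mark may carry the zero fault. On physical circuits we require nonzero faults, so that physical patterns form a vector space and $|v|$ is the size of the support.

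A Pauli operator is conjugated when it is moved past a Clifford gate. It is unchanged when it is moved past $\rM$ or $\rR$, but if it anticommutes with $\rZ$ on that qubit, then it flips the outcome or reverses the rotation. Thus $v$ determines a \emph{residual} Pauli operator $\Res(v)$ at the end of the circuit, and a \emph{flip} bit at every $\rM$ and $\rR$. Both are additive in the faults. Up to a phase, the Kraus operator of the faulty circuit for given outcomes is $\Res(v)$ times that of the fault-free circuit with the flipped outcomes and rotations.

\head{Clifford synthesis.}
A Clifford unitary $W$ on at most $2N$ consecutive qubits is a product of at most $\ell=O(N^3)$ gates $\rH$, $\rS$ and nearest-neighbour $\CNOT$ \cite{AG}. We fix such a product for every $W$. We write $[W]$ for the circuit that executes it at one gate per layer and then idles until $\ell$ layers have passed. For every Hermitian Pauli operator $h\ne\pm1$ on these qubits, we also fix a Clifford unitary $\Gamma_h$ with $\Gamma_hh\Gamma_h^\dagger=\rZ_1$.

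\head{Quantum capacity.}
We use the definition of $\rQ(\cN)$ in terms of entanglement fidelity, which is equivalent to the one in \cite{FMS} (see \cite{BKN,KW}). For $0<\rho<\rQ(\cN)$ and $p'>0$, there are integers $a,\kappa$ with $\rho\le\kappa/a\le1$, and a code that sends $\kappa$ qubits through $\cN^{\otimes a}$ with entanglement fidelity at least $1-p'$.

\section{Linear fault distance on a line}\label{sec:distance}

We first describe and analyse one level of encoding, and then iterate it.

\head{The gadgets.}
Fix integers $K,L,r$ with $1\le r<N:=LK$, and put $K'=N-r$. A \emph{block} consists of $L$ consecutive sites of a $K$-circuit, and it will serve as one site of a $K'$-circuit. The construction depends on Clifford unitaries $U$ and $W_1$ on $N$ qubits and $W_2$ on $2N$ qubits. Every block is encoded by $\psi\mapsto U(\psi\otimes\ket{0^r})$. Put $h_i=U\rZ_iU^\dagger$. The $r$ operators $h_i$ with $i>K'$ are the \emph{checks}. For a Pauli operator $E$ on a block, the restriction of $U^\dagger EU$ to the first $K'$ qubits is the \emph{data part} of $E$. Its $\rX$-component on the last $r$ qubits is the \emph{syndrome} of $E$.

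The \emph{slot} for a Pauli operator $h$ is the circuit $[\Gamma_h],\rM,[\Gamma_h^\dagger]$, which measures $h$. A \emph{round} executes the slots for a list of at most $2r$ operators, and is padded by idling to $2r(2\ell+1)$ layers. A \emph{wait} consists of $8N$ identical rounds. The \emph{standard wait} on a block measures its checks.

The \emph{gadget} for an operation $g$ of a $K'$-circuit acts on $q\in\{1,2\}$ blocks. It has five stages:
\[
 \text{standard wait},\quad\text{first move},\quad\text{middle wait},\quad\text{second move},\quad\text{standard wait}.
\]
The standard waits run on each block separately. Each move is padded to $2\ell+1$ layers.
\begin{itemize}
\item If $g$ is a Clifford gate $G$, possibly the identity, let $\overline G=U^{\otimes q}(G\otimes 1)(U^\dagger)^{\otimes q}$. The first move is $[W_q]$. The middle wait measures $W_qhW_q^\dagger$ for the $qr$ checks $h$ of the blocks. The second move is $[\overline GW_q^\dagger]$.
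\item If $g=\rM$, both moves are idle, and the middle wait measures the checks and $h_1$. The outcome of the gadget is that of the first $h_1$-slot.
\item If $g=\rR$, the first move is the slot for $h_1$ with $\rM$ replaced by $\rR$. The middle wait is standard and the second move is idle.
\end{itemize}
The \emph{detectors} of a gadget are the outcomes of all slots for checks or conjugated checks and, if $g=\rM$, the sums of the outcomes of consecutive $h_1$-slots. All gadgets have the same length $O(N^5)$. To \emph{compile} a $K'$-circuit $C'$, we replace every location by its gadget.

At any moment of a gadget, change coordinates by undoing the Clifford gates executed so far and then $U^{\otimes q}$. In these coordinates every slot acts on a single qubit, and a Clifford gadget ends by applying $G$. Two facts follow. First, a fault-free gadget implements $g$ on encoded states, with all detectors equal to zero. Second, every fault contributes a data part and a syndrome, and these \emph{propagate separately}. The syndrome of each block is carried along unchanged and is read by the slots for its checks. The data part propagates as it would in $C'$, and it is what flips the $h_1$-slots.

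The \emph{extended gadget} of $g$ is its gadget with one more standard wait before and after it, on each of its blocks. It contains at most $V\le c_0N^6$ pairs (site, layer), where $c_0$ is an absolute constant. A pattern $v$ on it has an \emph{effective fault} $f(v)=(P,s)$ for the operation $g$. Here $P$ is the data part of $\Res(v)$, and $s$ is the flip of the outcome of the gadget or of its gate $\rR$.

\begin{definition}
A pattern on an extended gadget is \emph{early} if it lies before the second move, and \emph{late} if it lies after the first move. An early or late pattern is \emph{harmful} if its residual has zero syndrome and a data part outside $\mathcal Z_g$. Here $\mathcal Z_g=\{1\}$ for Clifford operations and $\mathcal Z_g=\{1,\rZ_1\}$ for $\rM$ and $\rR$. A pattern is \emph{major} if it has at least $r$ marks or has a harmful subpattern.
\end{definition}

\head{From faults to effective faults.}
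A pattern on a compiled circuit is \emph{quiet} if it flips no detector of the gadgets and its residual has zero syndrome.

\begin{lemma}\label{lem:cut}
Let $v$ be a quiet pattern on the compiled version of $C'$. It can be partitioned into \emph{pieces} $v_x$, one for each location $x$ of $C'$, where $v_x$ lies in the extended gadget of $x$, so that the following holds. Write $v[Y]=\bigcup_{x\in Y}v_x$. Let $v'$ be the pattern on $C'$ that marks $x$, with the fault $f(v_x)$, whenever $v_x$ is major.
\begin{enumerate}
\item[(i)] For every $Y$, the data part of $\Res(v[Y])$ and the flips of the gadget outcomes and rotations are those caused in $C'$ by the faults $f(v_x)$, $x\in Y$.
\item[(ii)] A piece that is not major is quiet and isolated in $v$, and its effective fault is benign.
\item[(iii)] If $Y$ is isolated in $v'$, then $v[Y]$ is quiet and isolated in $v$.
\end{enumerate}
The same holds for a quiet pattern on a single extended gadget, taken as one piece.
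\end{lemma}

\begin{proof}
Between two consecutive gadgets, a block goes through $16N$ standard rounds. If one of them has no mark on this block, place a \emph{clean cut} at the start of the first such round. Otherwise place an \emph{unclean cut} in the middle of the $16N$ rounds. The start and the end of the circuit count as clean cuts. The cuts divide the circuit into regions, one for each $x$, and $v_x$ is the part of $v$ in the region of $x$. Statement (i) holds because data parts and syndromes propagate separately.

The pieces on both sides of an unclean cut have at least $8N\ge r$ marks, so both are major. At a clean cut the syndrome of $v$ on that block vanishes, since $v$ is quiet.

Suppose that all cuts between a set $Y$ and its complement are clean. Then $v[Y]$ is isolated in $v$, because adjacent marks cannot straddle a clean cut. By induction on time, the syndrome of $v[Y]$ equals that of $v$ in the regions of $Y$ and vanishes in the other regions. So $v[Y]$ flips no check and has zero final syndrome. A detector that compares two $h_1$-slots depends only on faults in one middle wait, hence on one piece, so it is not flipped either. Thus $v[Y]$ is quiet. This applies to $Y=\{x\}$ when $v_x$ is not major. It also applies when $Y$ is isolated in $v'$, since an unclean cut joins two adjacent marks of $v'$.

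It remains to show that $f(v_x)$ is benign when $v_x$ is not major. As $|v_x|<r$, some round of the middle wait has no mark, and the syndrome vanishes there. This round splits $v_x$ into an early and a late pattern, both with zero syndrome. Neither is harmful, so both data parts lie in $\mathcal Z_g$. If $g=\rM$, the data part of the early pattern commutes with $\rZ_1$, so the $h_1$-slot of this round is not flipped. All $h_1$-slots have the same flip because $v_x$ is quiet, and therefore $s=0$.
\end{proof}

\head{The random coding step.}
A \emph{weight function} for $K$-circuits assigns a number $\omega_g(f)\ge0$ to every type $g$ and every fault $f$ for $g$. Its \emph{mass} is $\zeta=\sum_{g,f}\omega_g(f)$. The weight $\omega(v)$ of a pattern is the product of the weights of its faults. We define a weight function for $K'$-circuits by
\begin{equation}\label{eq:lift}
 \omega'_g(f)=\sum\{\omega(v): v\text{ is a major pattern on the extended gadget of }g,\ f(v)=f\}.
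\end{equation}
The next lemma is the heart of the paper. Its hypothesis concerns only the mass of $\omega$. A fault may be an arbitrary Pauli operator on $K$ or $2K$ qubits, and $K$ may be much larger than $r$.

\begin{lemma}\label{lem:random}
Suppose that $V\zeta\le1/2$. If $U,W_1,W_2$ are independent and uniformly random, then the mass of $\omega'$ satisfies $\mathbb E\,\zeta'\le150N\,2^{-r}$.
\end{lemma}

\begin{proof}
Fix $g$. The operations in its extended gadget are random, but the timing of the slots and moves is not. A \emph{formal pattern} chooses some pairs (site, layer) in the extended gadget, and assigns to each of them a type of operation starting at that site, together with a fault for that type. We discard choices that stick out of the gadget. Every pattern is a formal pattern with the same weight. The set of formal patterns is deterministic, and
\begin{equation}\label{eq:formal}
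 \sum_{w\text{ formal}}y^{|w|}\omega(w)\le(1+y\zeta)^V\le e^{y/2}\qquad(y\ge0).
\end{equation}
The residual of a formal pattern is defined by inserting its Pauli operators at the chosen places, whatever the circuit does there. We claim that a fixed early or late formal pattern $w$ satisfies
\begin{equation}\label{eq:harm}
 \Pr[w\text{ is harmful}]\le2\cdot2^{|w|-r}.
\end{equation}

Let $I$ be the set of indices $i$ such that $w$ has a mark during a slot for the check $h_i$, or for its conjugate, on either block. Add the index $1$ to $I$ if $g$ is $\rM$ or $\rR$. Then $I$ contains at most $|w|$ indices of checks. A Pauli operator passes unchanged through a complete slot, and the circuit inside a slot depends only on the operator that it measures.

\textbf{Case I: $w$ is early.} Move all its Pauli operators to the start of the first move, and let $E$ be their product. By the previous paragraph, $E$ is a function of $(h_i)_{i\in I}$ and $W_q$. Moreover, $W_q$ is independent of $U$.

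\textbf{Case II: $w$ is late.} Move all its Pauli operators to the end of the second move, and let $E$ be their product. If $g$ is $\rM$ or $\rR$, then $E$ is a function of $(h_i)_{i\in I}$. Otherwise put $W'=\overline GW_q^\dagger$. For each fixed $U$ this unitary is uniform, so it is independent of $U$. Since $\overline G$ commutes with the checks, the middle wait measures the operators $W_qhW_q^\dagger=W'^\dagger hW'$. Hence $E$ is a function of $(h_i)_{i\in I}$ and $W'$.

In both cases, condition on the variables that determine $E$. Then $U$ is uniform subject to $U\rZ_iU^\dagger=h_i$ for $i\in I$. If $w$ is harmful, then on some block the restriction of $E$ has zero syndrome and a data part outside $\mathcal Z_g$. Such a restriction is not a product of the $h_i$ with $i\in I$. By Lemma~\ref{lem:orbit} in the appendix, an operator that is not such a product has zero syndrome with probability at most $2^{|w|-r}$. A union bound over the blocks proves \eqref{eq:harm}.

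By \eqref{eq:formal} with $y=2$, the patterns with at least $r$ marks have total weight at most $e\,2^{-r}$. By \eqref{eq:formal} and \eqref{eq:harm}, the harmful patterns have expected total weight at most $4e\,2^{-r}$. Allowing arbitrary further marks multiplies this by at most $e^{1/2}$. Hence $\mathbb E\sum_f\omega'_g(f)\le(e+4e^{3/2})2^{-r}\le21\cdot2^{-r}$, and there are at most $7N$ types $g$.
\end{proof}

\head{The tower.}
Fix $\eps\in(0,1/2]$. Let $\lambda_*$ be a large integer depending only on $\eps$, and let $b=2^\lambda$ with $\lambda\ge\lambda_*$. Starting from $\lambda$, repeatedly halve and round up until the result lies in $[\lambda_*,2\lambda_*)$. List the resulting numbers as $\lambda_1<\dots<\lambda_J=\lambda$. Put $b_j=2^{\lambda_j}$ and $b_0=K_0=1$. Level $j$ is the construction above with
\[
 K=K_{j-1},\qquad L=b_j/b_{j-1},\qquad r=r_j:=\begin{cases}\lceil\sqrt{b_j}\,\rceil&\text{if }j<J,\\ \lfloor\eps b/2\rfloor&\text{if }j=J,\end{cases}
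\]
and we denote its other parameters by $N_j$, $V_j$ and $K_j=N_j-r_j$. A block of level $j$ has $b_j$ physical qubits. For large $\lambda_*$,
\[
 K_J/b=1-\sum_jr_j/b_j\ge1-\eps/2-7\cdot2^{-\lambda_*/2}\ge1-\eps ,
\]
and likewise $b_j/2\le N_j\le b_j$. Since $\sum_j\lambda_j\le3\lambda$, a gadget of level $J$ compiles to a physical circuit of length $b^{O(1)}$.

Let $\omega^0$ give weight $z$ to every nonzero physical fault, and weight $0$ to the zero fault. Its mass is $\zeta_0=53z$. Define $\omega^j$ from $\omega^{j-1}$ by \eqref{eq:lift}, and let $\zeta_j$ be its mass. Take $\lambda_*$ so large that
\[
 \sum_{i\ge\lambda_*}150c_0\,2^{14i}\,2^{-2^{i/2}}\le\frac14\qquad\text{and}\qquad150b^2\,2^{-\lfloor\eps b/2\rfloor}\le2^{-\eps b/4}\ \text{ for all }b\ge2^{\lambda_*}.
\]
Then take $z\le1/2$ so small that $53c_02^{12\lambda_*}z\le1/4$. Note that $z$ does not depend on $b$, and that $V_1\zeta_0\le1/4$.

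We now choose the unitaries level by level. If $V_j\zeta_{j-1}\le1/2$, then Lemma~\ref{lem:random} and Markov's inequality give $\zeta_j\le150b_j^22^{-r_j}$ with probability at least $1-1/b_j$. For $j<J$ we have $b_{j+1}\le b_j^2$, so this implies $V_{j+1}\zeta_j\le150c_0b_j^{14}2^{-\sqrt{b_j}}$, and the induction continues. Thus, with probability at least $1-2^{1-\lambda_*}$,
\begin{equation}\label{eq:tower}
 \sum_{j=1}^JV_j\zeta_{j-1}\le\frac12\qquad\text{and}\qquad\zeta_J\le2^{-\eps b/4}=z^{d},\quad\text{where }d=\gamma b,\ \ \gamma=\frac{\eps}{4\log(1/z)}.
\end{equation}
We fix such a choice. A wait of level $J$ has at least $4b$ rounds, and $d\le b/8$.

\head{Physical patterns.}
The outcome of a gadget at any level is a single physical outcome, so the detectors of all levels are parities of physical outcomes. A physical residual has a syndrome at level~1, its data part has a syndrome at level~2, and so on. If all of these vanish, the residual acts on the concatenated code as its data part at level $J$.

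A physical pattern is \emph{silent} if it flips no detector of any level. It is \emph{closed} if, in addition, all syndromes of its residual vanish. Both conditions are linear. A nonzero closed pattern is \emph{irreducible} if it has no nonzero proper closed subpattern. Every closed pattern is a disjoint union of irreducible ones. During a standard round of level $J$ without marks, the syndromes of all levels are read by detectors. This gives the following \emph{splitting rule}: if a silent pattern has no mark during some round of a standard wait of level $J$, on any of its blocks, then its part before that round is closed.

\begin{proposition}\label{prop:main}
Let $g$ be an operation of a $K_J$-circuit. Consider physical patterns $u$ on the fully compiled extended gadget of $g$, and let $f(u)$ be their effective fault at level $J$.
\begin{enumerate}
\item[(a)] If $u$ is closed and $|u|<d$, then $f(u)$ is benign.
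\item[(b)] The sum of $z^{|u|}$ over the irreducible patterns that meet a given physical layer is at most $6b$.
\item[(c)] If $g=\rR$, the sum of $z^{|u|}$ over the irreducible patterns with $|u|<d$ and $f(u)\ne0$ is at most $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $C_J$ consist of the single location $g$, and let $C_{J-1}$ be its extended gadget. For $j<J$, let $C_{j-1}$ be the compiled version of $C_j$. Take an irreducible $u$ and put $u^0=u$.

Suppose that $u^{j-1}$ is a pattern on $C_{j-1}$ with the same effect there as $u$. It is quiet because $u$ is closed, so we can cut it into pieces by Lemma~\ref{lem:cut}. If some nonempty piece $v_x$ is not major, we \emph{stop}, and say that $u$ is \emph{rooted} at the location $x$ of $C_j$. Otherwise we put $u^j=(u^{j-1})'$, which has the same effect on $C_j$ as $u$ by part (i) of the lemma. If we never stop, we say that $u$ is rooted at the location of $C_J$. Beneath each mark of $u^j$ lies a nonempty subpattern of $u$, and these subpatterns partition $u$.

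\emph{What happens when we stop.} Let $w$ be the subpattern of $u$ beneath $v_x$. Apply part (ii) of Lemma~\ref{lem:cut} at level $j$, and part (iii) at the levels $j-1,\dots,1$. We find that $w$ flips no detector and leaves no syndrome at the levels up to $j$. Its effect on $C_j$ is that of one benign fault at $x$.

If this fault is nonzero and $j<J$, then $x$ is the central operation of a slot in a gadget of level $j+1$. The Pauli operator of the fault is either trivial or equivalent to the operator of that slot, which is a check or $h_1$. Such a fault flips no detector and has no syndrome. Its effective fault is zero for a check, and it is a benign fault of the same kind, $\rM$ or $\rR$, for $h_1$. By induction on the level, $w$ is closed and $f(w)$ is benign. Since $u$ is irreducible, $u=w$. The same induction shows that, if $g=\rR$ and $f(u)\ne0$, then $x$ is the unique location of type $\rR$ in $C_j$.

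\emph{Counting.} Consider a location of type $g'$ in $C_j$ and a fault $f$ for it. The physical patterns $w$ that occur beneath this mark, as $u$ varies, satisfy $\sum_wz^{|w|}\le\omega^j_{g'}(f)$. This follows by induction on $j$ from \eqref{eq:lift}, because $w$ is determined by a major piece together with the patterns beneath its marks. There are two consequences. If we never stop, then $z^{|u|}\le\zeta_J\le z^d$, so $|u|\ge d$. Also, a pattern rooted at $x\in C_j$ lies entirely beneath one nonempty pattern on the extended gadget of $x$, so
\begin{equation}\label{eq:rooted}
 \sum_{u\text{ rooted at }x}z^{|u|}\le(1+\zeta_{j-1})^{V_j}-1\le2V_j\zeta_{j-1}.
\end{equation}

For an irreducible pattern with $|u|<d$ we must therefore stop, and $f(u)$ is benign. As $f$ is linear, this proves (a). Summing \eqref{eq:rooted} over the locations of type $\rR$, one on each level, and using \eqref{eq:tower} proves (c).

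Finally, a wait takes at most a third of a gadget. A pattern rooted at $x\in C_j$ thus extends beyond the layer of $x$ by at most $\frac13+\frac19+\dots<1$ layers of $C_j$. So the patterns that meet a given physical layer have their roots in three layers of each $C_j$, which contain at most $6b$ locations. Now (b) follows from \eqref{eq:rooted} and \eqref{eq:tower}.
\end{proof}

\thmdistance*

\begin{proof}
Use the concatenated code and the gadgets of level $J$. Let $u$ be a closed pattern with $|u|<d$ on a compiled circuit of Clifford operations. The final wait of each layer of gadgets has a round without marks on the whole line. Split $u$ at these rounds, except in the last layer. By the splitting rule, $u$ is a union of closed patterns, each lying in one extended gadget. They all have zero effective fault by Proposition~\ref{prop:main}(a), so $u$ acts trivially on the code.
\end{proof}

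\section{Implications for fault-tolerant quantum computation}

Stochastic noise puts far more than $d$ faults into every gadget, so the distance alone does not give a threshold. We also need parts (b) and (c) of Proposition~\ref{prop:main}. In this section, blocks, waits and gadgets are those of level $J$, compiled to physical circuits.

\subsection{Decoding one gadget at a time}

The \emph{window} of a gadget consists of the gadget and one standard wait before it on each of its blocks. We call this wait the \emph{past}. It is fictitious, and serves only to describe the error present at the input.

After running a gadget, the controller finds a smallest pattern $e'$ on the window that flips exactly the observed detectors in the gadget, and no detector in the past. (If there is none, it takes $e'=0$.) This takes time $2^{O(b)}$ by Lemma~\ref{lem:viterbi} in the appendix. Write $s(e')$ for the bit of the effective fault of $e'$. The controller puts the correction $\Res(e')$ in front of the next physical layer, or hands it to $\cD$ at the end. If $g=\rM$, it reports the outcome of the gadget plus $s(e')$.

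A pattern on the window is \emph{reduced} if it is silent and has no nonzero closed subpattern. A \emph{witness} is a pattern on the window that is irreducible or reduced. We claim that
\begin{equation}\label{eq:witness}
 \sum_{w\text{ witness}}z^{|w|}\le c_1^{\,b},
\end{equation}
with $c_1$ depending only on $\eps$. The irreducible patterns contribute $b^{O(1)}$ by Proposition~\ref{prop:main}(b). Given a reduced $w$, cancel its residual by at most $2b$ faults in the first physical layer after the window, which contains only Clifford operations. The result is a closed pattern on the extended gadget, and it determines $w$. It is a union of distinct irreducible patterns, all of which meet that layer because $w$ is reduced. By Proposition~\ref{prop:main}(b), the reduced patterns contribute at most $z^{-2b}e^{6b}$. This proves \eqref{eq:witness}.

A \emph{position} is a block together with a layer of gadgets. For a gadget starting at a position, call a location \emph{faulty} if it belongs to the gadget itself and meets $F$. The position is \emph{good} if, for every type $g$ of gadget that could start there, no witness $w$ with $|w|>d/8$ has at least $|w|/4$ faulty marks. It is \emph{lucky} if, for $g=\rR$, no irreducible $w$ with $|w|<d$ and $f(w)\ne0$ has at least $|w|/2$ faulty marks. Both notions depend on $F$ alone, and not on the choices of the controller.

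Choose $\theta\in(0,1/210]$ such that $7b\,c_1^b\,\theta^{\gamma b/8}\le2^{-b}$ for all $b\ge1$, and then $p_0>0$ with $2(2p_0)^{1/4}\le\theta z$. By \eqref{eq:local}, any $t$ given locations are all faulty with probability at most $(2p_0)^t$. So a pattern $w$ has at least $|w|/4$ faulty marks with probability at most $2^{|w|}(2p_0)^{|w|/4}\le(\theta z)^{|w|}$. The corresponding product bound holds for patterns attached to different gadgets, since their faulty marks are disjoint. From \eqref{eq:witness} and Proposition~\ref{prop:main}(c) we get
\begin{equation}\label{eq:prob}
 \Pr[\text{a given position is not good}]\le2^{-b},\qquad
 \Pr[t\text{ given positions are all unlucky}]\le\theta^t .
\end{equation}

\begin{lemma}\label{lem:decode}
Consider a gadget at a good position. Let $e=v+e_0$, where $v$ lies in the past, flips no detector of the past and has $|v|\le b$, and where all marks of $e_0$ are faulty. Let $e'$ be a smallest pattern on the window that flips the same detectors as $e$. Then $e+e'=w_0+w$, where $w$ is closed, and $w_0$ is silent, lies in the final wait and has $|w_0|\le d/8$.

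If $|v|\le d/4$, then $f(w)$ is benign. If moreover $g=\rR$ and the position is lucky, then $f(w)=0$.
\end{lemma}

\begin{proof}
The pattern $e+e'$ is silent. Remove irreducible subpatterns $w_1,w_2,\dots$ from it until a reduced pattern $w_0$ remains, and let $w=\sum_{i\ge1}w_i$. For every $i\ge0$, the pattern $e'+w_i$ flips the same detectors as $e'$. It agrees with $e$ on the marks of $w_i$, and with $e'$ elsewhere. By minimality, $e'$ has no more marks than $e$ on the support of $w_i$. Every mark of $w_i$ is a mark of $e$ or of $e'$. Hence
\begin{equation}\label{eq:half}
 \text{at least half of the marks of $w_i$ are faulty or are marks of $v$.}
\end{equation}
Each $w_i$ is a witness, so either $|w_i|\le d/8$ or $|w_i|/2<|w_i|/4+|v|$. That is,
\begin{equation}\label{eq:small}
 |w_i|\le d/8\qquad\text{or}\qquad|w_i|<4|v| .
\end{equation}

In particular $|w_0|<4b$, so some round of the final wait has no mark of $w_0$. The part of $w_0$ before that round is closed by the splitting rule, and so it is empty. Thus $w_0$ lies in the final wait and avoids $v$. By \eqref{eq:half} and goodness, $|w_0|\le d/8$.

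If $|v|\le d/4$, then \eqref{eq:small} gives $|w_i|<d$, and $f(w)$ is benign by Proposition~\ref{prop:main}(a). Finally, let $g=\rR$ and suppose that $f(w_i)\ne0$ for some $i\ge1$. Some round of the first wait of the gadget has no mark of $w_i$. By the splitting rule and irreducibility, $w_i$ lies entirely on one side of that round. If it lay before the round, it would also be a closed pattern for the identity gadget. Its residual would then be a stabilizer by Proposition~\ref{prop:main}(a), and $f(w_i)$ would vanish. So $w_i$ avoids the past, and \eqref{eq:half} shows that the position is unlucky.
\end{proof}

We now pass from Pauli patterns to general faults. Let $\Enc$ be the encoding isometry of a block. Let $\cP$ be the set of residuals of silent patterns of size at most $d/8$ on a standard wait. If two such patterns have the same syndromes, their sum is closed and has size less than $d$. By Proposition~\ref{prop:main}(a) for the identity gadget, their residuals then differ by a stabilizer. Choose one $P_\sigma\in\cP$ for every syndrome $\sigma$ that occurs. The map $\psi\otimes\ket\sigma\mapsto P_\sigma\Enc\,\psi$ identifies the space
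\[
 \cH=\mathrm{span}\{P\,\Enc\,\psi:P\in\cP,\ \psi\in\mathbb C^{2^{K_J}}\}
\]
with the tensor product of $K_J$ \emph{data qubits} and a \emph{syndrome register}. The ideal map $\cE$ applies $\Enc$ to every block, with the unused data qubits in the state $\ket0$. The ideal map $\cD$ applies the last correction, makes this identification, and discards the syndrome registers and the unused data qubits. It is defined arbitrarily on the orthogonal complement of $\cH$.

\begin{lemma}\label{lem:kraus}
Fix $F$, purify the noise, and consider a layer of gadgets at good positions, followed by its corrections. Fix the record of all physical outcomes.
\begin{enumerate}
\item[(i)] If every block starts in $\cH$, then every block ends in $\cH$, and the layer acts as a sum of terms $A\otimes B$. Here $B$ acts on the syndrome registers and the environment, and $A$ is a tensor product with one factor for each gadget. The factor is $G$ for a Clifford gate, and it is the projector onto the reported outcome for $\rM$. For $\rR$, it is $\rR^{(-1)^{s(e')}}$ if the position is lucky, and some operator on the first data qubit otherwise.
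\item[(ii)] A layer of identity gadgets maps any state of the blocks to one in which every block lies in $\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a given outcome, the operators obtained by applying the possible faults to a physical location span all operators on its qubits. We can therefore expand the layer as a sum over patterns $e_0$ with faulty marks, with coefficients acting on the environment. It suffices to follow one term in one gadget, on an input $\Res(v)\Enc\,\psi$. In (i) we have $|v|\le d/4$, since there are at most two blocks.

Put $e=v+e_0$. The term vanishes unless the observed detectors are those flipped by $e$, and in that case Lemma~\ref{lem:decode} applies to the pattern $e'$ chosen by the controller. Up to a scalar independent of $\psi$, the corrected output is
\[
 \Res(w_0)\,\Res(w)\,\Enc\,A_0\,\psi .
\]
Here $A_0$ is $G$, or the projector onto the outcome of the gadget plus $s(e)$, or $\rR^{(-1)^{s(e)}}$. The blocks do not interact in the final wait, so $\Res(w_0)$ is a tensor product of elements of $\cP$. Also $s(w_0)=0$, so $s(e)+s(e')=s(w)$. Statement (i) now follows from the description of $f(w)$ in Lemma~\ref{lem:decode}. For $\rM$, we use that $\rZ_1$ acts as a sign after the projection.

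For (ii), any state of a block is a linear combination of Pauli operators applied to a code state. Each of these operators is the residual of a pattern $v$ with $|v|\le b$ in the last layer of the past. The first part of Lemma~\ref{lem:decode} applies, and $\Res(w)$ preserves the code space.
\end{proof}

\subsection{A threshold theorem with optimal width}

\thmthreshold*

\begin{proof}
Build the tower with a parameter $\eps'$ that is sufficiently small compared to $\eps$. The block size $b=2^\lambda$ is chosen at the end. At good positions, Lemma~\ref{lem:kraus} provides exact Clifford gates and measurements on the data qubits, and hence also swaps, Pauli gates and resets. We first obtain reliable rotations.

Let $\rR^{[0]}$ be the procedure that swaps its target to the first data qubit of the block, runs the gadget for $\rR$, applies $\rS$ if $s(e')=1$, and swaps back. As $\rS\rR^\dagger=\rR$ up to a phase, it applies $\rR$ when the position of that gadget is lucky. Otherwise we call it \emph{spoiled}, and each term then applies some operator to the target alone.

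The $[[15,1,3]]$ code has the property that $\rR^{\otimes15}$ implements the logical gate $\rR^\dagger$ \cite{KLZ96,BK}. Define $\rR^{[i]}$ as follows. Encode the target in this code, using $14$ data qubits of the same block as ancillas. Apply $\rR^{[i-1]}$ to the $15$ qubits in turn, and invert the encoder. Measure and reset the ancillas, correct the single-qubit error indicated by the outcomes (if there is one), and apply $\rS$. Call $\rR^{[i]}$ spoiled if at least two of its $15$ calls are spoiled. By induction, for every record, each term returns the ancillas to $\ket0$ and acts on the target alone. It acts as a multiple of $\rR$ unless the procedure is spoiled.

For $\rR^{[i]}$ to be spoiled, one of $105^{2^i-1}$ sets of $2^i$ positions has to be entirely unlucky. By \eqref{eq:prob}, the procedure $\rR^{[\lambda]}$ is spoiled with probability at most $(105\,\theta)^{b}\le2^{-b}$. It uses $14\lambda$ ancillas and $15^\lambda b^{O(1)}=b^{O(1)}$ layers of gadgets.

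Each block thus holds $K_J-14\lambda\ge(1-2\eps')b$ consecutive qubits of $C$, for large $b$. We simulate one layer of $C$ by a fixed schedule of $b^{O(1)}$ layers of gadgets. The schedule reserves a time interval for every operation that could occur inside a block, with all blocks working in parallel. It has two more intervals for the gates across even and odd block boundaries. In particular, the positions that a call of $\rR^{[\lambda]}$ would use are fixed in advance. Except with probability
\[
 nT\,b^{O(1)}\,2^{-b},
\]
the set $F$ is such that all positions are good and none of these potential calls is spoiled.

Fix such an $F$, a layer of $C$, and the earlier record. By Lemma~\ref{lem:kraus}, for each record $o$ of its simulation, the layer acts as $A_{\mu(o)}\otimes B_o$. Here $\mu(o)$ is the list of reported outcomes of $C$, and $A_\mu$ is the corresponding ideal Kraus operator. The operators $A_\mu^\dagger A_\mu$ are nonzero orthogonal projectors that sum to the identity. Trace preservation therefore forces
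\[
 \sum_{o\,:\,\mu(o)=\mu}B_o^\dagger B_o=1\qquad\text{for every }\mu .
\]
Composing the layers, and discarding the syndrome registers, the environment and the physical records, gives exactly the channel $C$. The error in diamond norm is thus at most twice the probability above.

This error is at most $\delta$ for a power of two $b=O(\log(nT/\delta))$. The width is at most $n/(1-2\eps')+b$, which is at most $(1+\eps)n+c\log(T/\delta)$ because $O(\log n)\le\eps'n+O(1)$. The length is $Tb^{O(1)}$ and the classical time is $nT\,2^{O(b)}$.

For the last assertion, start from any physical state and run one layer of identity gadgets. By Lemma~\ref{lem:kraus}(ii), this brings the blocks into $\cH$. Then reset all data qubits and proceed as before. The outcomes of $C$ are reported by the controller, so $\cD$ is not needed.
\end{proof}

The proof used \eqref{eq:local} only for sets $A$ that lie within $2b$ consecutive qubits. Indeed, a gadget occupies at most two blocks, and a call of $\rR^{[\lambda]}$ stays in one. We take advantage of this next.

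\subsection{Approaching the quantum capacity}

\thmcapacity*

\begin{proof}
Let $\eta>0$ be small. Apply Theorem~\ref{thm:threshold} with $\eta$ in place of $\eps$. This gives $p_0$ and a line circuit, which we call \emph{virtual}, with width $m$ and block size $b$. Put $p'=p_0^2/2$. Fix a code that sends $\kappa$ qubits through $\cN^{\otimes a}$ with entanglement fidelity at least $1-p'$, where $1\le a/\kappa\le(1+\eta)/\rQ(\cN)$. The numbers $a$ and $\kappa$ depend only on $\cN$ and $\eta$.

Divide the physical line into $\Lambda=\max\{2b,\lceil m/\kappa\rceil\}$ \emph{cells} of $a$ qubits. Each cell stores $\kappa$ virtual qubits in this code. We twirl the code as in \cite{BDSW}: the controller applies a fresh uniformly random Pauli operator before each encoding, undoes it after the next decoding, and forgets it. In every step, each cell then suffers an independent Pauli error, which is nontrivial with probability at most $p'$.

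An error in a cell may affect all of its virtual qubits. To separate these, we fold the virtual line into $\kappa$ tracks of length $\Lambda$, running alternately from left to right and from right to left. Neighbouring virtual qubits then lie in the same cell or in neighbouring cells. Any $2b$ consecutive virtual qubits include at most two from each cell.

A virtual layer is executed in two steps, one for the even and one for the odd pairs of neighbouring cells. In each step all cells are decoded, the operations assigned to that step are applied, and the cells are encoded again. This needs instruments on at most $k=2a$ consecutive qubits. The first encoding is part of $\cE$, and the encoding in the very last step is omitted.

Put the pair (virtual qubit, virtual layer) into $F$ if the cell of the qubit has a nontrivial error in either of the two steps. These events are independent for distinct pairs (cell, layer), and each has probability at most $2p'$. Hence every set $A$ within $2b$ consecutive virtual qubits satisfies
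\[
 \Pr[A\subseteq F]\le(2p')^{|A|/2}=p_0^{|A|}.
\]
By the observation after the proof of Theorem~\ref{thm:threshold}, the virtual circuit simulates the given circuit with accuracy $\delta$. The physical width is
\[
 a\Lambda\le\frac a\kappa\,m+a(2b+1)\le\frac{(1+\eta)^2}{\rQ(\cN)}\,n+O(\log(nT/\delta)),
\]
which gives the stated bound for small $\eta$. The length is twice that of the virtual circuit.
\end{proof}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:orbit}
Let $I\subseteq\{1,\dots,N\}$ contain $t$ of the last $r$ indices. Let $U$ be a uniformly random Clifford unitary on $N$ qubits, conditioned on the values of $h_i=U\rZ_iU^\dagger$ for $i\in I$. Let $E$ be a fixed Pauli operator that is not a product of these $h_i$. Then $U^\dagger EU$ commutes with $\rZ_i$ for all of the last $r$ indices with probability at most $2^{t-r}$.
\end{lemma}

\begin{proof}
Identify the Pauli operators with the symplectic space $\mathbb F_2^{2N}$, and let $S$ be the span of the $\rZ_i$ with $i\in I$. Write $U=U_0U_1$, where $U_0$ is fixed and $U_1$ is uniform among the Clifford unitaries that fix these $\rZ_i$. As signs can be adjusted by Pauli operators, $U_1$ induces a uniformly random symplectic map fixing $S$ pointwise.

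The vector $E_0=U_0^\dagger EU_0$ is not in $S$. Let $\mathcal A$ be the affine space of the vectors that have the same symplectic products with $S$ as $E_0$. Witt's theorem says that an injective linear map on a subspace that preserves the symplectic form extends to a symplectic map of the whole space. So the orbit of $E_0$ is $\mathcal A\setminus S$, and $U^\dagger EU$ is uniform on this set.

Commuting with the remaining $r-t$ operators $\rZ_i$ imposes $r-t$ linear conditions, which are independent of each other and of the conditions defining $\mathcal A$. They hold on a fraction $2^{t-r}$ of $\mathcal A$. They hold on all of $S$, so removing $S$ cannot increase this fraction.
\end{proof}

\begin{lemma}\label{lem:viterbi}
A smallest pattern on a window with prescribed detector flips, if one exists, can be found in time $2^{O(b)}$.
\end{lemma}

\begin{proof}
We use the Viterbi algorithm. Go through the $b^{O(1)}$ physical locations in order of time, choosing a fault, possibly zero, at each of them. The \emph{state} consists of the current residual, which takes at most $4b$ bits, and of one bit for each measurement gadget in progress at any level. This bit stores the flip of the latest $h_1$-slot of that gadget. There are at most $\sum_j2b/b_j\le2b$ such gadgets at a time.

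The outcome of a slot at any level is a single physical outcome. So the state and the chosen fault determine the next state, together with the flips of all detectors completed at this location. Keep the transitions that agree with the prescribed flips, and give cost $1$ to those with a nonzero fault. A smallest pattern is then a shortest path in a layered graph with $b^{O(1)}$ layers of at most $2^{6b}$ vertices.
\end{proof}

\end{document}
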